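# SHARP CONFIDENCE REGIONS FOR THE MULTI-DIMENSIONAL EFFECTIVE DOSE WHEN THE LINK AND THE DOSE SCALES ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* A binary response depends on $d\ge2$ doses through an additive model whose link and components are all unknown and are assumed only to be nondecreasing. We construct a region that covers the whole set of doses with response probability $p$, with a finite-sample guarantee under any design. Its width is evaluated when the true functions have four continuous derivatives and positive slopes, the response probability stays inside $(0,1)$, and the doses have a positive continuous density on a cube. Away from the boundary, the region then lies in a tube of width of order $(\log n/n)^{1/3}$ around the true contour, for every fixed $d$. We find the narrowest such tube, with its exact constant at each point. No region that is uniformly valid over increasing components fits in a narrower tube, even if the link is known. The corresponding exact constant for simultaneous confidence bands is strictly larger.

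*Key words and phrases:* Additive model, honest confidence region, level set, monotone regression, multi-dimensional effective dose, unknown link.

## 1. Introduction

When several agents act together, the doses that produce a response with a given probability form a curve or a surface. Let $Y\in\{0,1\}$ be the response to $X\in[0,1]^d$, $d\ge 2$, and put $\pi(x)=P(Y=1\mid X=x)$. The multi-dimensional effective dose is
$$\Theta_p=\{x:\pi(x)=p\}.$$
From independent observations $(X_i,Y_i)$, $i=1,\dots,n$, one wants a narrow region that contains all of $\Theta_p$ with probability at least $1-\alpha$.

Li, Nordheim, Zhang and Lehner (2008) treated this problem in linear logistic regression. Li, Zhang, Doksum and Nordheim (2010) allowed one dose to act nonparametrically, and inverted a simultaneous band built from a local likelihood fit. Their approach requires the right link, the right scale for all doses but one, and a suitable bandwidth. They report coverage as low as 50% when the bandwidth is too large.

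We replace these three requirements by monotonicity. Let $\mathcal M$ be the class of all functions
$$\pi(x)=F\{\gamma_1(x_1)+\cdots+\gamma_d(x_d)\},\tag{1.1}$$
where $F:\mathbb R\to[0,1]$ and $\gamma_j:[0,1]\to\mathbb R$ are nondecreasing. Jumps and flat pieces are allowed. This is the ordinal form of additivity studied by Luce and Tukey (1964) and Kruskal (1965). It contains the partially linear logistic model whenever each effect is monotone in a known direction.

Horowitz and Mammen (2007) obtained optimal $L_2$ estimation rates for additive models with unknown link, assuming at least two derivatives. With the identity link and monotone components, Mammen and Yu (2007) studied estimation, and Ren (2026) gave pointwise intervals for lattice designs.

Dümbgen (2003) constructed finite-sample bands for a single monotone curve. They attain his lower bound pointwise, and attain it uniformly up to a factor $2^{2/3}$. Datta, Mukherjee and Sen (2024) extended this theory to coordinatewise monotone functions, where the optimal width deteriorates to $(\log n/n)^{1/(d+2)}$. Müller, Reeve, Cannings and Samworth (2025) gave inner confidence sets for superlevel sets of such functions. Under smoothness assumptions, asymptotic confidence regions for level sets were developed by Mammen and Polonik (2013) and Qiao and Polonik (2019). We know of no earlier simultaneous inference valid over all of $\mathcal M$, and of no exact optimal width for a nonparametric effective dose region.

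Our region has guaranteed coverage throughout $\mathcal M$. At a smooth, strictly increasing truth, under the conditions of Section 2 and in the interior of the cube, we prove three things about its width.

1. It has the one-dimensional order $(\log n/n)^{1/3}$ for every fixed $d$.
2. Its constant cannot be improved uniformly along any piece of the contour, even by a method that knows the link.
3. This constant is strictly smaller than the optimal constant for a simultaneous band.

The main difficulty is that the region must allow for every member of $\mathcal M$ that fits the data, and these may be too rough to linearize. We handle this with a stability theorem for the representation (1.1).

Section 2 gives a preliminary confidence set and the stability theorem. Section 3 adds local tests. Sections 4 and 5 give the optimal widths for bands and for the effective dose. An example and a discussion follow, and the proofs are in the Appendix.

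## 2. Global Estimation

Fix $\alpha,p\in(0,1)$. For $n\ge3$ put
$$\epsilon=(2\log n/n)^{1/3},\qquad n_1=\lceil n/\sqrt{\log n}\,\rceil .$$
This section uses only the first $n_1$ observations.

### 2.1. A preliminary confidence set

Divide each axis into $K=\lceil n_1^{1/3}\rceil$ equal intervals. Let $x^-$ and $x^+$ be the lowest and highest corners of the cell containing $x$, and set $\pi^-(x)=\lfloor K\pi(x^-)\rfloor/K$. For a candidate $\pi\in\mathcal M$, let $\mathcal A(\pi)$ consist of the sets
$$\Big\{x:\ a_0(\pi^-(x))+\sum_{j=1}^d a_j(x_j)>0\Big\},$$
where $a_0$ is arbitrary and $a_1,\dots,a_d$ are constant on each of the $K$ intervals. Define
$$T(\pi)=\max_{A\in\mathcal A(\pi)}\Big|\sum_{i\le n_1}\{Y_i-\pi(X_i)\}1_A(X_i)\Big|.$$
Let $\mathcal C_1$ be the set of $\pi\in\mathcal M$ for which $T(\pi)$ does not exceed its smallest $(1-\alpha/2)$-quantile under $\pi$, given the design. This adapts the minimum distance method of Yatracos (1985). Letting the class of sets depend on the candidate avoids a logarithmic loss, which is essential below.

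**Theorem 2.1.** *Suppose the $X_i$ are i.i.d. with a bounded density $f$, and the true function $\pi_0$ is any member of $\mathcal M$. Then*
$$\sup_{\pi\in\mathcal C_1}\int|\pi-\pi_0|\,f=O_P(n_1^{-1/3}).$$

Statements about all members of a confidence set are understood in inner probability, and are vacuous if the set is empty.

### 2.2. Stability of the additive representation

The function $h_0\{\sum_{j=1}^d h_j(u_j)\}$ is unchanged if each $h_j$, $j\ge1$, is replaced by $ah_j+b_j$ with a common $a>0$, and $h_0(t)$ by $h_0\{(t-\sum b_j)/a\}$. Call this a *renormalization*.

**Theorem 2.2.** *Let $d\ge2$, $Q=\prod_{j=1}^d(0,\ell_j)$ and $\ell_0=\sum_{j=1}^d\ell_j$. For every small $\tau>0$ there are $C_\tau,\delta_\tau>0$ with the following property. If $h_0,\dots,h_d$ are nondecreasing, $0<\delta\le\delta_\tau$, and*
$$\int_Q\Big|h_0\Big\{\sum_{j=1}^dh_j(u_j)\Big\}-\sum_{j=1}^du_j\Big|\,du\le\delta,$$
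*then, after a renormalization,*
$$\int_\tau^{\ell_j-\tau}|h_j(u)-u|\,du\le C_\tau\delta,\qquad j=0,\dots,d.$$

No continuity or boundedness is assumed. Part of the proof uses the argument of Hyers (1941) for approximately additive functions, and the self-correction idea of Blum, Luby and Rubinfeld (1993).

### 2.3. Regular functions and pilot estimators

Call $\pi_0=F_0\{\sum g_j(x_j)\}$ *regular* if $F_0,g_1,\dots,g_d\in C^4[0,1]$ have positive first derivatives, $0<F_0<1$, $g_j(0)=0$ and $\sum g_j(1)=1$. The last two requirements only fix a normalization. Widths are evaluated under the following condition, which is not needed for coverage.

**Condition R.** The true function $\pi_0$ is regular, and the $X_i$ are i.i.d. with a positive continuous density on $[0,1]^d$.

For $k>d$, let $\mathcal S_k$ be the set of regular functions whose link and components have $C^4$ norms at most $k$, whose components have slopes at least $1/k$, and whose values lie in $[1/k,1-1/k]$. Fix a smallest $n_1^{-4/9}$-net of $\mathcal S_k$ in the supremum norm. The pilot $\tilde\pi_k$ is the least squares fit over this finite net.

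## 3. Local Tests

We now use the observations $i>n_1$. For each $k$ with $d<k\le n$, write $\tilde\pi=\tilde\pi_k$ and $D_k=[1/k,1-1/k]^d$.

A *grid interval* is a closed interval $I\subset[0,1]$ whose endpoints are multiples of $\epsilon/k$. If $z$ is an endpoint of $I$, the associated *bumps* of types $0,1,\dots,d$ are
$$
\begin{aligned}
v_0(x)&=\{z-\tilde\pi(x)\}\,1\{\tilde\pi(x)\in I,\ x\in D_k\},\\
v_j(x)&=\{\tilde\pi(x_1,\dots,x_{j-1},z,x_{j+1},\dots,x_d)-\tilde\pi(x)\}\,1\{x_j\in I,\ x\in D_k\}.
\end{aligned}
$$
They are versions of the one-sided triangular kernels of Dümbgen (2003).

Consider a sum containing at most one bump of each type. It is *anchored* at $a\in D_k$ if its interval of type $j$ lies in $[a_j-k\epsilon,a_j+k\epsilon]$ for each type present, where $a_0=\tilde\pi(a)$. We use four finite families, each taken to include zero:

- $\mathcal V_1$, the anchored single bumps;
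- $\mathcal V_2$, all anchored sums;
- $\mathcal V_3$, the sums anchored at some $a$ with $|\tilde\pi(a)-p|\le k\epsilon$;
- $\mathcal V_4$, the single bumps of type 0 in $\mathcal V_3$.

Identifying functions with their values at the design points, put
$$\langle v,y\rangle=\sum_{i>n_1}\frac{v(X_i)\,y_i}{\tilde\pi(X_i)\{1-\tilde\pi(X_i)\}},\qquad \|v\|^2=\langle v,v\rangle,\qquad Z(v,y)=\frac{\langle v,y\rangle}{(1+\|v\|^2)^{1/2}}.$$
For a candidate $\pi$, select from each family the first member $v^*$, in a fixed ordering, that maximizes $Z(v,\pi-\tilde\pi)$. Require
$$Z(v^*,\pi-Y)\le\{k\log(2^{k+1}/\alpha)\}^{1/2}.\tag{3.1}$$
Thus a candidate is tested only where it disagrees most with the pilot. As in intersection-union testing (Berger (1982)), no correction for the number of locations is needed.

Let $\mathcal C$ be the set of $\pi\in\mathcal C_1$ that satisfy (3.1) for all four families and all $k$.

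**Theorem 3.1.** *For every $n\ge3$, every $\pi\in\mathcal M$ and all design points,*
$$P_\pi(\pi\in\mathcal C\mid X_1,\dots,X_n)\ge1-\alpha.$$

## 4. Simultaneous Confidence Intervals

By Theorem 3.1, the functions
$$\hat\pi_L(x)=\inf_{\pi\in\mathcal C}\pi(x),\qquad \hat\pi_U(x)=\sup_{\pi\in\mathcal C}\pi(x)$$
form a simultaneous band with level $1-\alpha$ over $\mathcal M$.

Under Condition R, put $U_j(x)=g_j(x_j)$ and $\ell_j=g_j(1)$ for $j\ge1$. Also put $U_0=\sum_{j\ge1}U_j$ and $\ell_0=1$. For $j=0,\dots,d$, let $J_j$ be the density of the measure
$$B\mapsto E\Big[\frac{F_0'(U_0(X))^2}{\pi_0(X)\{1-\pi_0(X)\}}\,1\{U_j(X)\in B\}\Big].$$
This is the Fisher information per unit of $U_j$. It is positive and continuous on $(0,\ell_j)$. Define
$$c_j(x)=F_0'(U_0(x))\,J_j(U_j(x))^{-1/3},$$
$$W(x)=\max\Big\{\sum_{j=0}^dc_j(x)\,t_j^{1/3}:\ 0\le t_j\le1,\ \sum_{j=0}^dt_j\le d\Big\}.\tag{4.1}$$

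**Theorem 4.1.** *Assume Condition R, and let $0<\kappa<1$.*

*(a) For every compact $D\subset(0,1)^d$, with probability tending to one,*
$$|\pi(x)-\pi_0(x)|\le(1+\kappa)W(x)\epsilon\qquad\text{for all }\pi\in\mathcal C,\ x\in D.$$

*(b) Let $[L_n,H_n]$ be any bands with $\liminf_n\inf_\pi P_\pi(L_n\le\pi\le H_n)\ge1-\alpha$, the infimum being over regular $\pi$. For every nonempty open $O\subset(0,1)^d$,*
$$\liminf_n P_{\pi_0}\{H_n(x)-\pi_0(x)>(1-\kappa)W(x)\epsilon\ \text{ for some }x\in O\}\ge1-\alpha.$$
*The same holds for $\pi_0-L_n$.*

## 5. Confidence Regions for the Effective Dose

Our region is
$$\hat\Theta_p=\{x:\hat\pi_L(x)\le p\le\hat\pi_U(x)\}.$$
For every truth in $\mathcal M$, it contains $\Theta_p$ with probability at least $1-\alpha$. On the same event, every dose outside it is correctly classified as having response probability below or above $p$.

Its width is governed by
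$$w(x)=\max\Big\{\sum_{j=1}^dc_j(x)\,t_j^{1/3}:\ 0\le t_j\le1,\ \sum_{j=1}^dt_j\le d-1\Big\}.\tag{5.1}$$
Define the tube $\mathcal T_n(c)=\{x\in(0,1)^d:|\pi_0(x)-p|\le c\,w(x)\epsilon\}$.

**Theorem 5.1.** *Assume Condition R and $F_0(0)<p<F_0(1)$, and let $0<\kappa<1$.*

*(a) For every compact $D\subset(0,1)^d$,*
$$P_{\pi_0}\{\hat\Theta_p\cap D\subset\mathcal T_n(1+\kappa)\}\to1.$$

*(b) Let $R_n$ be any regions with $\liminf_n\inf_\pi P_\pi(\{\pi=p\}\subset R_n)\ge1-\alpha$, the infimum being over the regular functions with link $F_0$. For every open $O\subset(0,1)^d$ that meets $\{\pi_0=p\}$,*
$$\liminf_nP_{\pi_0}\{R_n\cap O\not\subset\mathcal T_n(1-\kappa)\}\ge1-\alpha.$$
*This holds on each side of the contour separately.*

The competitors in (b) may use the true link and design density. Our region uses neither, so ignorance of them costs nothing to first order.

The two maximization problems have a simple meaning. A local change in one component has about $\epsilon^{-1}$ possible positions, which gives the constraint $t_j\le1$ on the size of a change that can go unnoticed. Changes in several components add up where they cross. A crossing point has about $\epsilon^{-d}$ positions in the cube, but only $\epsilon^{-(d-1)}$ on a contour. A change in the link at the prescribed level $p$ has essentially one position, so $t_0$ drops out of (5.1).

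Taking $t_0=1$ in (4.1) gives
$$W(x)\ge w(x)+c_0(x)>w(x).$$
Suppose a uniformly valid band has limits $\pi_0\pm\{q+o_P(1)\}\epsilon$, locally uniformly, for a continuous function $q$. Theorem 4.1(b) forces $q\ge W$, so inverting that band gives a strictly suboptimal region. Our band escapes this loss because $\mathcal V_3$ and $\mathcal V_4$ narrow it near level $p$.

## 6. Example

For two agents, Hölder's inequality gives
$$w=(c_1^{3/2}+c_2^{3/2})^{2/3}.$$
Take a uniform design, $g_j(x)=x/2$, and the angular link $F_0(u)=\sin^2(a+bu)$, with $a$ and $b$ chosen so that $\pi_0$ is regular. On the contour $x_1+x_2=1$ we have $J_0=J_1=J_2=8b^2$, so the $c_j$ have a common value $c$. Hence
$$w=2^{2/3}c\approx1.59c,\qquad W=3(2/3)^{1/3}c\approx2.62c.$$
Inverting a band of half-width $W\epsilon$ gives a tube about 65% wider than necessary.

## 7. Discussion

The proof of Theorem 5.1(b), applied with $t=(0,\dots,0,1)$, changes only the last component. It gives the lower bound $c_d(x)\epsilon$ even if the link and all other components are known. Thus, at a regular truth, a partially linear logistic model with an unrestricted increasing nonparametric term can improve on our width by at most a constant factor.

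Our optimality criterion is the smallest tube that contains the region. Volume is a different criterion and is not treated here. The width results are first order, and we make no claim about their accuracy in small samples. Finally, computing $\hat\Theta_p$ involves optimization over the nonconvex class $\mathcal M$, and we do not know whether the same guarantees can be achieved in polynomial time.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line.

**Proof of Theorem 2.1.** Let $P$ be the design law and $P_1$ the empirical law of $X_1,\dots,X_{n_1}$. The functions defining $\mathcal A(\pi)$ form a vector space of dimension at most $V=(d+1)K+1$. So $\mathcal A(\pi)$ has VC dimension at most $V$.

Put $\nu=\sup_{A\in\mathcal A(\pi_0)}|P_1A-PA|$. Symmetrization and the entropy bound for VC classes (Devroye and Lugosi (2001, Chapters 3–4)) give, with a universal $C$,
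$$E_\pi\{T(\pi)\mid X\}\le C\sqrt{Vn_1},\qquad E\nu\le C\sqrt{V/n_1}.$$
By Markov's inequality, every critical value is at most $2C\sqrt{Vn_1}/\alpha$. Hence $\nu$, $T(\pi_0)/n_1$ and $\sup_{\mathcal C_1}T(\pi)/n_1$ are $O_P(1/K)$.

Put $\pi^+(x)=\pi(x^+)$. Each of $\pi^\pm$ is a nondecreasing function of a sum of step functions taking finitely many values. Therefore, for all $\pi,\pi'\in\mathcal M$ and every function $\varphi$,
$$\{\pi^\pm>\varphi(\pi'^-)\}\ \text{ and its complement belong to }\mathcal A(\pi').\tag{A.1}$$

We have $\pi^-\le\pi\le\pi^+$. Telescoping along the at most $dK^{d-1}$ diagonals of the grid gives $\int(\pi^+-\pi^-)\,dx\le(d+1)/K$. Integrating over level sets and using (A.1) gives $|(P_1-P)\pi^\pm|\le\nu$. Thus replacing $\pi$ by $\pi^-$ costs $O_P(1/K)$ in both $L_1(P)$ and $L_1(P_1)$, uniformly over $\mathcal M$.

Let $\pi\in\mathcal C_1$ and $A=\{\pi^->\pi_0^-\}$, so that $A^c=\{\pi_0^->\pi^--1/K\}$. By (A.1), both sets lie in $\mathcal A(\pi)\cap\mathcal A(\pi_0)$. Hence
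$$P_1|\pi^--\pi_0^-|=P_1\{(\pi^--\pi_0^-)(1_A-1_{A^c})\}\le\frac{2T(\pi)+2T(\pi_0)}{n_1}+O_P(1/K).$$
Finally,
$$|\pi^--\pi_0^-|=\int_0^1\big[1\{\pi^->\pi_0^-+t\}+1\{\pi^-\le\pi_0^--t\}\big]\,dt.$$
By (A.1), replacing $P_1$ by $P$ costs at most $2\nu$. All bounds are uniform over $\mathcal C_1$. ∎

**Proof of Theorem 2.2.** If the theorem fails, there is a sequence of examples with $\delta=\delta_m\le1/m$ in which every renormalization has error greater than $m\delta$. Put $\rho=\sqrt m\,\delta$, so that $\rho\to0$ and $\delta=o(\rho)$. It suffices to find a renormalization with error $O(\rho)$.

Write $s=\sum_{j\ge1}u_j$, $\Gamma=\sum_{j\ge1}h_j(u_j)$ and $E=|h_0(\Gamma)-s|$. Since $h_0$ is nondecreasing,
$$s(u')-s(u)>E(u)+E(u')\quad\Longrightarrow\quad\Gamma(u)<\Gamma(u').\tag{A.2}$$
Say that a statement holds for *most* points if the measure of the exceptional set tends to zero, uniformly in any shift parameter $v$. In Steps 1 and 2 the indices run over $1,\dots,d$.

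*Step 1. Local boundedness.* The function $h_0(\Gamma)$ is coordinatewise nondecreasing and tends to $s$ in $L_1$. So $E\to0$ uniformly on compact subsets of $Q$. For $j\ne l$ and fixed interior points with $b-a<b'-a'$, (A.2) gives eventually
$$h_j(b)-h_j(a)<h_l(b')-h_l(a').$$
In particular $h_1(2\ell_1/3)>h_1(\ell_1/3)$. Renormalize so that this difference is 1 and $h_j(\ell_j/2)=0$ for all $j$.

Subdividing intervals and comparing with $h_1$ shows that $h_2,\dots,h_d$ are bounded on compact sets, uniformly along the sequence. Comparison with $h_2$ gives the same for $h_1$.

*Step 2. The components are nearly linear at most points.* Write $\nabla_vh(u)=h(u+v)-h(u)$, $r=\sqrt{\delta\rho}$ and $v_0=\min_j\ell_j/3$. We have $E\le r$ at most points. On each compact set, the nonnegative function $\nabla_{3r}h_l$ has integral $O(r)=o(\rho)$. So $\nabla_{3r}h_l\le\rho$ at most points.

Let $0\le v\le v_0$ and $j\ne l$. Apply (A.2) to the two points obtained from $u$ by adding $v$ to $u_j$ and by adding $v+3r$ to $u_l$. For most $(u_j,u_l)$,
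$$\nabla_vh_j(u_j)\le\nabla_{v+3r}h_l(u_l)\le\nabla_vh_l(u_l)+\rho.$$
The same holds with $j$ and $l$ interchanged.

By Fubini's theorem, choose $u_1(v)\in[\ell_1/4,\ell_1/2]$ so that $A(v)=\nabla_vh_1(u_1(v))$ is within $\rho$ of $\nabla_vh_l$ at most points, for all $l\ge2$. Then $A$ is uniformly bounded, and for every $j$,
$$|\nabla_vh_j-A(v)|\le2\rho\quad\text{at most points.}$$
Since $\nabla_{v+v'}h(u)=\nabla_vh(u)+\nabla_{v'}h(u+v)$, eventually
$$|A(v+v')-A(v)-A(v')|\le6\rho\qquad(v,v'\ge0,\ v+v'\le v_0).$$

Put $a=A(v_0)/v_0$, $B(v)=A(v)-av$ and $M=\sup|B|$. For $v\le v_0/2$, doubling gives $|B(v)|\le M/2+3\rho$. For $v>v_0/2$, we have $|B(v)|\le|B(v_0-v)|+6\rho$. Hence $M\le18\rho$.

Thus $h_j(u)-au$ has $v$-increments of absolute value at most $20\rho$ at most points. Any shift in $(0,\ell_j)$ is a sum of boundedly many shifts of size at most $v_0$. So the values of $h_j(u)-au$ differ by at most $C\rho$ at most pairs of points. Fubini's theorem gives constants $b_j$ with $|h_j(u)-au-b_j|\le C\rho$ for most $u$.

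By monotonicity, this difference tends to zero locally uniformly. In particular $a\to3/\ell_1$. After a second renormalization, $|h_j(u)-u|\le C_1\rho$ outside a set $N_j$ of measure $o(1)$, and $h_j(u)\to u$ locally uniformly. Put $c=dC_1\rho$.

*Step 3. The link.* Let $t$ lie in a compact interval $I\subset(0,\ell_0)$. The slab $\{t+c\le s\le t+2c\}$ has volume at least $c/C$. Since $d\ge2$, its part with $u_j\in N_j$ has volume at most $Cc|N_j|$.

So $\Gamma\ge t$ on at least half of the slab, and there $h_0(t)\le t+2c+E$. Averaging, and using the mirror slab for the opposite inequality, gives
$$|h_0(t)-t|\le2c+\frac Cc\int_{|s-t|\le2c}E.$$
Hence $\int_I|h_0(t)-t|\,dt=O(c+\delta)=O(\rho)$.

*Step 4. The components.* Let $j\ge1$ and $u_j\in[\tau,\ell_j-\tau]$. The numbers $y_\pm=h_j(u_j)+s-u_j\pm c$ eventually lie in $[\tau/2,\ell_0-\tau/2]$. If $u_l\notin N_l$ for all $l\ne j$, then $y_-\le\Gamma\le y_+$, and so
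$$|h_j(u_j)-u_j|\le c+E(u)+|h_0(y_-)-y_-|+|h_0(y_+)-y_+|.$$
Average over these values of the other coordinates. Their sum has a bounded density, so the last two terms contribute $O(\rho)$ by Step 3. Integrating over $u_j$ gives the bound $O(\rho+\delta)$. ∎

**Proof of Theorem 3.1.** The global test rejects the true $\pi$ with probability at most $\alpha/2$.

Given the design and the first $n_1$ responses, each $v^*$ is fixed. Moreover $Z(v^*,\pi-Y)=\sum_i\psi_i\{\pi(X_i)-Y_i\}$, where
$$\sum_i\psi_i^2\le\sup\{\tilde\pi(1-\tilde\pi)\}^{-1}\le2k.$$
By Hoeffding's inequality, (3.1) fails with probability at most $\alpha2^{-k-1}$. The sum over the four families and $k\ge3$ is at most $\alpha/2$. ∎

**Proof of Theorems 4.1(a) and 5.1(a).** Put $\lambda=n\epsilon^3/3=(2/3)\log n$. Only finitely many fixed values of $k$ are used, each so large that $\pi_0\in\mathcal S_k$. All statements below hold on events of probability tending to one, uniformly over $\pi\in\mathcal C$. Sums are over $i>n_1$.

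We bound upward deviations. Downward deviations are treated identically, using bumps with $z$ at the left endpoint.

*Step 1. Component errors.* Extend $F_0$ linearly to an increasing bi-Lipschitz bijection of $\mathbb R$. For $\pi$ as in (1.1), put $h_0=F_0^{-1}\circ F$, $h_j=\gamma_j\circ g_j^{-1}$ for $j\ge1$, and $e_j(u)=h_j(u)-u$. Then
$$\Gamma=U_0+\sum_{j\ge1}e_j(U_j),\qquad\pi=F_0\{\Gamma+e_0(\Gamma)\}.\tag{A.3}$$

Since $n_1^{-1/3}=O\{\epsilon(\log n)^{-1/6}\}$, Theorem 2.1 allows us to use Theorem 2.2 with $\delta=\epsilon(\log n)^{-1/7}$. Let $\tau\to0$ slowly enough that $\delta\le\delta_\tau$ and $C_\tau\delta=o(\epsilon)$. Every $\pi\in\mathcal C$ then has a representation with
$$\int_I|e_j|=o(\epsilon)\quad\text{for every compact }I\subset(0,\ell_j),\quad j=0,\dots,d.\tag{A.4}$$

Because $h_j$ is nondecreasing, $|e_j(b)|>y\ge0$ implies that $|e_j|>y$ on an open interval of length $|e_j(b)|-y$ with endpoint $b$, as far as the domain allows. With (A.4), this shows $e_j\to0$ locally uniformly.

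For a compact interval $I$, define the 1-Lipschitz majorant
$$\bar e_j(u)=\sup_{b\in I}\,(|e_j(b)|-|u-b|)_+ .$$
Let $I'$ be a slightly larger compact interval. If $\bar e_j(u)>y$, then $u$ lies in the concentric triple of one of the intervals just described. It therefore lies in the triple of a component of the interior of $I'\cap\{|e_j|>y\}$. So the measure of $\{\bar e_j>y\}$ is at most three times that of $I'\cap\{|e_j|>y\}$. Integrating over $y$ gives
$$\int\bar e_j=o(\epsilon).\tag{A.5}$$
When working on $D_k$, we take $I$ to contain a neighborhood of $U_j(D_k)$.

*Step 2. The pilot and the design.* A bounded subset of $C^4[0,1]$ has $\eta$-entropy $O(\eta^{-1/4})$. So the net in Section 2.3 has log-cardinality $O(n_1^{1/9})$. By Bernstein's inequality, a member at $L_2$ distance $t\ge Cn_1^{-4/9}$ from $\pi_0$ fits at least as well as the member nearest to $\pi_0$ with probability at most $\exp(-n_1t^2/C)$. A union bound gives $\|\tilde\pi-\pi_0\|_{L_2}=O(n_1^{-4/9})$.

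By Theorem 2.2, the renormalized components and link of the pilot have $L_1$ errors of this order on interior compact intervals. The scale factor is bounded away from zero and infinity, because the slopes of the components lie in $[1/k,k]$. The errors therefore have bounded fourth derivatives there. The interpolation inequality
$$\|h\|_\infty\le C\big(\|h\|_1^{4/5}\|h^{(4)}\|_\infty^{1/5}+\|h\|_1\big)$$
on a compact interval now yields
$$\sup_{D_k}|\tilde\pi-\pi_0|=O(n_1^{-16/45})=o(\epsilon).\tag{A.6}$$

Let $L,L'$ be linearly independent forms among the $U_j$, $j\ge0$, and the $U_0-U_j$, $j\ge1$. They have a bounded joint density. By Chernoff's inequality and a union bound over a grid, every rectangle with sides $\epsilon$ and $\epsilon/\log n$ contains at most $Cn\epsilon^2/\log n$ of the points $(L(X_i),L'(X_i))$.

Consequently, a slab of width $\eta\epsilon$ contains at most $C\eta n\epsilon$ design points, for fixed $\eta>0$. Two transversal slabs of width $O(\epsilon)$ share $O(n\epsilon^2)$ points. Also, for any nonnegative 1-Lipschitz $h$ and any interval $I$ of length $O(\epsilon)$, summing over rectangles gives
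$$\sum_{L(X_i)\in I}h(L'(X_i))\le Cn\epsilon\Big(\int h+\frac{\epsilon}{\log n}\Big).\tag{A.7}$$
For translates of the $\bar e_j$, this is $o(n\epsilon^2)$ by (A.5).

*Step 3. What the tests imply.* Cover $D_k$ by a grid of cubes of side $\epsilon$. Each cube anchors $O(1)$ sums. By (A.6) and the positivity of $\partial\pi_0/\partial x_1$, only $O(\epsilon^{-(d-1)})$ cubes contribute to $\mathcal V_3$. The four families thus have sizes $O(\epsilon^{-r})$, with
$$r=1,\quad d,\quad d-1,\quad 0,$$
respectively.

Each member $v$ is $O(\epsilon)$ and is supported on $O(n\epsilon)$ design points. By (A.6) and the Cauchy–Schwarz inequality, $Z(v,\tilde\pi-\pi_0)=o(\sqrt\lambda)$.

Given the design and the pilot, $Z(v,Y-\pi_0)$ is a sum of independent centered terms of size $O(\epsilon)$, with variance at most $1+o(1)$. By Bernstein's inequality, it exceeds $(\sqrt r+\eta)\sqrt\lambda$ with probability at most $n^{-(\sqrt r+\eta)^2/3+o(1)}$. Its maximum over the family is therefore at most $\{\sqrt r+o(1)\}\sqrt\lambda$.

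Using the choice of $v^*$ and (3.1), we obtain for every $v$ in the family
$$
\begin{aligned}
Z(v,\pi-\pi_0)&\le Z(v^*,\pi-\tilde\pi)+o(\sqrt\lambda)\\
&=Z(v^*,\pi-Y)+Z(v^*,Y-\pi_0)+o(\sqrt\lambda)\le\{\sqrt r+o(1)\}\sqrt\lambda.
\end{aligned}\tag{A.8}
$$

Bernstein's inequality also shows that, uniformly over $\mathcal V_1$, the sums $\langle v,1\rangle$ and $\|v\|^2$ are within $o(n\epsilon^2)$ and $o(\lambda)$ of their means given the pilot.

*Step 4. A component error is visible across a slab.* Let $b$ range over a compact subset of $(0,\ell_j)$. Let $0<\Delta\le\min\{e_j(b),H\epsilon\}$, where $H$ is fixed. Put
$$B=\{b\le U_j\le b+\Delta\},\qquad\beta=F_0'(U_0)\,(b+\Delta-U_j)\,1_B.$$
We prove, for $j=0,\dots,d$,
$$\sum_{X_i\in B\cap D_k}(\beta-\pi+\pi_0)_+(X_i)=o(n\epsilon^2),\tag{A.9}$$
$$\sup_I|e_j|=O(\epsilon)\quad\text{for every compact }I\subset(0,\ell_j).\tag{A.10}$$

First let $j\ge1$. Put $y=U_0-U_j+b+\Delta$ and $R=\sum_{l\ne0,j}\bar e_l(U_l)$. On $B\cap D_k$, monotonicity gives $\Gamma\ge y-R$. Hence
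$$h_0(\Gamma)\ge y-R-\bar e_0(y-R)\ge y-2R-\bar e_0(y).$$
Since $F_0(y)=\pi_0+\beta+O(\epsilon^2)$, (A.9) follows from (A.7).

For (A.10), choose $k$ so that $I$ is interior to $U_j(D_k)$. For $b\in I$, take a nonnegative bump $v\in\mathcal V_1$ of type $j$, one grid step long and supported in $\{b\le U_j\le b+C\epsilon\}$. It satisfies $\langle v,1\rangle\ge n\epsilon^2/C$ and $\|v\|^2\le C\lambda$. If $e_j(b)\ge H\epsilon$, then (A.9) with $\Delta=H\epsilon$ gives
$$Z(v,\pi-\pi_0)\ge\{(H-C)/C-o(1)\}\sqrt\lambda,$$
where $C$ does not depend on $H$. For large $H$ this contradicts (A.8).

Now let $j=0$. We have just shown that $|\Gamma-U_0|\le C\epsilon$ on $D_k$. If $e_0(b)\ge H\epsilon$, it follows that $\pi\ge F_0(b+H\epsilon)$ on $D_k\cap\{U_0\ge b+C\epsilon\}$. A one-step bump of type 0 placed just above $U_0=b+C\epsilon$ again contradicts (A.8) for large $H$. This proves (A.10). By (A.3),
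$$\pi-\pi_0=O(\epsilon)\quad\text{on every compact subset of }(0,1)^d.\tag{A.11}$$

To prove (A.9) for $j=0$, fix $\eta>0$. By Step 2, all but $\{C\eta+o(1)\}n\epsilon$ design points of $B\cap D_k$ satisfy both $U_0\ge b+\eta\epsilon$ and $\sum_{l\ge1}\bar e_l(U_l)\le\eta\epsilon$. At these points $\Gamma\ge b$, so $\pi\ge F_0(b+\Delta)$ and the summand in (A.9) is $O(\epsilon^2)$. At the other points it is $O(\epsilon)$ by (A.11). Since $\eta$ is arbitrary, (A.9) follows.

*Step 5. The constants.* Let $a\in D$. Put $b_0=\Gamma(a)$, $b_j=U_j(a)$ for $j\ge1$, and
$$\Delta_j=e_j(b_j)_+,\qquad t_j=J_j(U_j(a))\,(\Delta_j/\epsilon)^3.$$
By (A.10), $\Delta_j\le C\epsilon$ and $|b_0-U_0(a)|\le C\epsilon$. By (A.3),
$$\pi(a)-\pi_0(a)\le\epsilon\sum_{j=0}^dc_j(a)\,t_j^{1/3}+o(\epsilon).\tag{A.12}$$
Now take a new, large $k$. The constants $C$ in this step do not depend on it, and all bounds are uniform in $a\in D$.

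For $j\ge1$, let $I_j$ be the largest grid interval inside $g_j^{-1}([b_j,b_j+\Delta_j])$. Let $I_0$ be the largest grid interval inside $F_0([b_0,b_0+\Delta_0])$, shortened by one step at each end. Let $v_j$ be the bump on $I_j$ with $z$ at the right endpoint, or zero if there is no such interval. Every sum of distinct $v_j$ is anchored at $a$ when $k$ is large.

Let $B_j$ and $\beta_j$ be as in Step 4, with $(b,\Delta)=(b_j,\Delta_j)$. By (A.6), $v_j$ is supported in $B_j\cap D_k$, and $0\le v_j\le\beta_j+o(\epsilon)$. Hence (A.9) gives
$$\langle v_j,\pi-\pi_0\rangle\ge\|v_j\|^2-o(\lambda).$$

Moreover, $|v_j-\beta_j|\le C\epsilon/k$ except near the two faces of $B_j$ and outside $D_k$. These parts of $B_j$ have probability at most $C\epsilon/k$. Also,
$$nE\frac{\beta_j^2}{\pi_0(1-\pi_0)}=n\int_0^{\Delta_j}J_j(b_j+u)(\Delta_j-u)^2\,du=\{t_j+o(1)\}\lambda.$$
Since $n-n_1\sim n$, it follows that $\|v_j\|^2\ge\{t_j-C/k-o(1)\}\lambda$. For $j\ne l$ we have $\langle v_j,v_l\rangle=O(n\epsilon^4)=o(1)$.

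Suppose $v=\sum_{j\in S}v_j$ belongs to a family with exponent $r$. Then $\langle v,\pi-\pi_0\rangle\ge\|v\|^2-o(\lambda)$, so (A.8) forces $\|v\|^2\le\{r+o(1)\}\lambda$. Therefore
$$\sum_{j\in S}t_j\le r+C/k+o(1).\tag{A.13}$$

The families $\mathcal V_1$ and $\mathcal V_2$ give the constraints of (4.1), up to $C/k+o(1)$. So the right side of (A.12) is at most $\{W(a)+Ck^{-1/3}+o(1)\}\epsilon$. Taking $k$ large proves Theorem 4.1(a).

If $a\in\hat\Theta_p\cap D$, then $|\pi_0(a)-p|\le C\epsilon$ by (A.11). Thus $|\tilde\pi(a)-p|\le k\epsilon$, and (A.13) applies also to $\mathcal V_3$ and $\mathcal V_4$. Up to the same error, it gives $\sum t_j\le d-1$ and $t_0=0$. Consequently $|\pi(a)-\pi_0(a)|\le(1+\kappa)w(a)\epsilon$ for all $\pi\in\mathcal C$. Since $p$ lies between the infimum and supremum of these $\pi(a)$, we have $a\in\mathcal T_n(1+\kappa)$. ∎

**Proof of Theorems 4.1(b) and 5.1(b).** We use a truncated second moment of a mixture likelihood ratio, a standard device in signal detection; compare Dümbgen and Spokoiny (2001).

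Fix $x^*\in O$ and $0<\theta<1$. For bands, put $N=\{0,\dots,d\}$ and $r=d$. For the effective dose, take $\pi_0(x^*)=p$, $N=\{1,\dots,d\}$, $r=d-1$ and $t_0=0$. Let $(t_j)_{j\in N}$ be feasible in (4.1) or (5.1), respectively. Then
$$\sum_{j\in S}t_j\le r_S:=\min(|S|,r)\qquad\text{for all }S\subset N.$$

*Step 1. The alternatives.* Choose a smooth $\phi\ge0$ supported in $[-1,2]$ with
$$\phi(0)=1,\qquad\phi'>-1,\qquad\int\phi^2\le\frac1{3\theta}.$$
Such a function is obtained by approximating $(1-u)1_{[0,1]}(u)$. Put $\Delta_j=\theta\epsilon\{t_j/J_j(U_j(x^*))\}^{1/3}$. Fix a constant $M>0$ with $M\epsilon\ge(2+\|\phi\|_\infty)\sum_j\Delta_j$.

Let $m=\lfloor1/(\epsilon\log n)\rfloor$. Draw $i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,m\}$. For the effective dose, set $i_d=-\sum_{1\le j<d}i_j$. In both cases put $i_0=\sum_{j\ge1}i_j$. Two independent draws $\mathbf i,\mathbf i'$ agree in all coordinates of $S\subset N$ with probability at most $m^{-r_S}$.

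Define
$$b_0=U_0(x^*)+3M\epsilon i_0,\qquad b_j=U_j(x^*)-\Delta_j+3M\epsilon i_j\quad(j\ge1).$$
Let $h_j(u)=u+\Delta_j\phi\{(u-b_j)/\Delta_j\}$, or the identity if $\Delta_j=0$. Set
$$\pi_{\mathbf i}=F_0\Big[h_0\Big\{\sum_{j\ge1}h_j(U_j)\Big\}\Big].$$
For large $n$ these functions are regular. In the effective dose case their link is $F_0$.

Let $x^{\mathbf i}$ be the point with $U_j=b_j$ for $j\ge1$. Uniformly in $\mathbf i$, we have $x^{\mathbf i}\to x^*$ and
$$\pi_{\mathbf i}(x^{\mathbf i})-\pi_0(x^{\mathbf i})=\theta\epsilon\sum_{j\in N}c_j(x^*)\,t_j^{1/3}+o(\epsilon).\tag{A.14}$$
In the effective dose case, $\pi_{\mathbf i}(x^{\mathbf i})=p$ exactly.

*Step 2. The mixture cannot be detected.* Let $B_j=\{|U_j-b_j|\le M\epsilon\}$ and $B_S=\bigcup_{j\in S}B_j$. Slabs of the same type with different $i_j$ are disjoint. Slabs of different types intersect in probability $O(\epsilon^2)$.

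The difference $\delta_{\mathbf i}=\pi_{\mathbf i}-\pi_0$ is $O(\epsilon)$ and vanishes outside $B_N$. At points lying in $B_j$ alone, it equals
$$\{1+o(1)\}\,F_0'(U_0)\,\Delta_j\,\phi\{(U_j-b_j)/\Delta_j\}.$$

Let $\Lambda_{\mathbf i}$ be the likelihood ratio of $\pi_{\mathbf i}$ to $\pi_0$. Let $\Lambda_{\mathbf i,S}$ be its factor from the observations in $B_S$. Under $\pi_{\mathbf i}$, the variable $\log\Lambda_{\mathbf i,S}$ has variance $O(\log n)$ and mean
$$\{1+o(1)\}\,\frac n2\,E\frac{\delta_{\mathbf i}^2\,1_{B_S}}{\pi_0(1-\pi_0)}\le\frac{\theta^2r_S+o(1)}3\,\log n.$$
By Chebyshev's inequality, the event
$$G_{\mathbf i}=\{\Lambda_{\mathbf i,S}\le n^{\theta r_S/3}\text{ for all nonempty }S\subset N\}$$
has probability tending to one under $\pi_{\mathbf i}$, uniformly in $\mathbf i$.

Suppose that, within $N$, the draws $\mathbf i$ and $\mathbf i'$ agree exactly on $S$. Outside $B_S$, the product $\delta_{\mathbf i}\delta_{\mathbf i'}$ is supported on intersections of slabs of different types. Its expectation there is $O(\epsilon^4)=o(1/n)$. Hence
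$$E_{\pi_0}(\Lambda_{\mathbf i}1_{G_{\mathbf i}}\Lambda_{\mathbf i'})\le n^{\theta r_S/3}\Big[1+E\frac{\delta_{\mathbf i}\delta_{\mathbf i'}1_{B_S^c}}{\pi_0(1-\pi_0)}\Big]^n=\{1+o(1)\}\,n^{\theta r_S/3}.$$

Under $\pi_0$, the average of $\Lambda_{\mathbf i}1_{G_{\mathbf i}}$ over $\mathbf i$ thus has mean tending to one. Since $m=n^{1/3-o(1)}$, its second moment is at most
$$\{1+o(1)\}\Big\{1+\sum_{S\ne\emptyset}(n^{\theta/3}/m)^{r_S}\Big\}\to1.$$
So this average tends to one in $L_2$. The part removed by truncation is nonnegative and has mean tending to zero. Therefore the total variation distance between $P_{\pi_0}$ and the mixture of the $P_{\pi_{\mathbf i}}$ tends to zero.

*Step 3. Conclusion.* For bands, consider the event that $H_n(x^{\mathbf i})\ge\pi_{\mathbf i}(x^{\mathbf i})$ for some $\mathbf i$. For regions, consider the event that $x^{\mathbf i}\in R_n$ for some $\mathbf i$. By the coverage assumption, the event has probability at least $1-\alpha-o(1)$ under every alternative. By Step 2, the same is true under $\pi_0$.

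Take $t$ to attain $W(x^*)$ or $w(x^*)$, and take $\theta>1-\kappa$. Then (A.14) and the continuity of $W$ and $w$ give the assertions on one side. The other side follows on replacing $(X,Y,p)$ by $(\mathbf 1-X,1-Y,1-p)$. ∎
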